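\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Fp}{\mathbb{F}_p}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Os}{\mathcal{O}}
\newcommand{\Gs}{\mathcal{G}}
\newcommand{\Rs}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The discrete oscillator transform:\\
An approximation algorithm of exponent $4/3$ for $p\equiv 3 \pmod 4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The discrete Fourier transform (DFT) of odd prime length $p$ has a canonical
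basis of eigenvectors, due to Gurevich, Hadani and Sochen. Passage to this basis
is the \textit{discrete oscillator transform} (DOT). They computed it in
$O(p\log p)$ operations for $p\equiv1\pmod 4$, and asked for a fast algorithm in
the remaining, non-split, case. For $p\equiv 3\pmod 4$ we compute the DOT and
its inverse, with error $\varepsilon$ in operator norm, in
$O(p^{4/3}\log^3(p/\varepsilon))$ arithmetic operations. The algorithm needs a
randomized preprocessing of the same cost, which succeeds with probability at
least $1-1/p$. For an arbitrary non-split torus in $SL_2(\Fp)$ and any odd prime
$p$, the same holds with exponent $1.36$.
\end{abstract}

\section{Introduction}

Let $p$ be an odd prime. The DFT is the unitary operator on $\Hs=\C(\Fp)$ given
by
\[
F[f](y)=\frac1{\sqrt p}\sum_{x\in\Fp}e^{\frac{2\pi i}{p}xy}f(x).
\]
Its eigenspaces have dimension about $p/4$, so an eigenbasis must be singled out
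by some further principle. Gurevich, Hadani and Sochen \cite{GHS1,GH} found one
in the Weil representation $\rho$ of $SL_2(\Fp)$. A certain maximal torus
$T_{\mathrm w}$ acts through $\rho$ by operators that commute with $F$, and its
character vectors $\phi_\chi$ form the canonical basis. The DOT is the map
\[
\Theta[f](\chi)=\ip{f}{\phi_\chi}.
\]

When $p\equiv1\pmod4$ the torus is split. It is then conjugate to a group of
scalings, and this gives an $O(p\log p)$ algorithm for $\Theta$ \cite{GHS1}; see
Wang and Gong \cite{WG} for closed formulas. When $p\equiv3\pmod4$ the torus is
non-split and no such conjugation exists. The question of a fast algorithm in
this case is Problem~1 of \cite{GHS1} and Problem~3.5 of \cite{GH}.

We know of no published algorithm for the non-split transform with exponent
below $2$, the exponent of multiplication by the stored matrix. Feng, Gu, Wang,
Wu and Zhou \cite{FG} give an explicit procedure for generating the non-split
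character vectors. Cheng \cite{Ch} has recently obtained a quasi-linear Fourier
transform for the whole group $SL_2(\mathbb F_q)$. His bases diagonalize the
unipotent subgroup, so the change of basis studied here is a separate problem.

\subsection{Main results of this paper}

For every prime $p\equiv3\pmod4$ and every $0<\varepsilon<1$ we construct a
linear map $\widetilde\Theta$ with $\|\widetilde\Theta-\Theta\|\le\varepsilon$
which can be applied in
\[
O\bigl(p^{4/3}\log^3(p/\varepsilon)\bigr)
\]
arithmetic operations (Theorem~\ref{main} and Corollary~\ref{dft}). It produces
all $p$ coefficients, and its adjoint approximates the inverse transform. The
construction of $\widetilde\Theta$ obeys the same bound. It is randomized and
succeeds with probability at least $1-1/p$. After that the algorithm is
deterministic, and the error bound holds for all inputs at once.

The algorithm is not exact and it does not reach $O(p\log p)$, so the strongest
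form of the question in \cite{GHS1} stays open. We have not tried to optimize
the constants, which are large.

\subsection{Samples along orbits of the torus}

Let $T$ be a non-split torus. For a test vector $\eta\in\Hs$ and $t\in T$ we
have
\begin{equation}\label{basic}
\ip{f}{\rho(t)\eta}=\sum_\chi\overline{\chi}(t)\,\ip{\phi_\chi}{\eta}\,
\Theta[f](\chi).
\end{equation}
We collect slightly more than $p$ of these equations and solve them for
$\Theta[f]$ by iteration. Recovering a vector from such data is the subject of
dynamical sampling \cite{ACMT}; random samples are studied in \cite{HNT}. Our
concern is to choose the samples so that both sides of (\ref{basic}) are cheap.

Let us ignore logarithms. The right side costs $p$ operations for each test
vector, since it is a Fourier transform on $T$. The left side costs $p$
operations for each $t$, if we evaluate it by computing $\rho(t)^{-1}f$. Thus
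$M$ test vectors and $q$ group elements give $qM$ equations at cost $(q+M)p$.
This alone cannot bring the exponent below $3/2$.

\subsection{Rational rotations}

The further saving comes from lifting the torus to characteristic zero. The
group $T_{\mathrm w}$ is the reduction modulo $p$ of the rational rotations
$\alpha/\bar\alpha$, $\alpha\in\Z[i]$, of the Euclidean plane. As test vectors
we take \textit{coherent states}, that is, periodized Gaussians. For suitable
$\alpha$ of norm $n$, the operator $\rho(\alpha/\bar\alpha)$ sends each coherent
state to a combination of $n$ coherent states (Proposition~\ref{rot}).

There are about $L$ suitable rotations of norm $O(L)$. They carry $M$ coherent
states into the span of about $L^2M$ others. If $L^2M\approx p$, a vector can be
paired with all of these for roughly the price of one fast Fourier transform.
Each vector $\rho(t)^{-1}f$ then yields $LM$ equations rather than $M$, and we
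may take
\[
q\approx L\approx M\approx p^{1/3}.
\]
Theorem~\ref{samp} shows that the resulting system is well conditioned after a
diagonal rescaling.

The action of rational rotations on theta functions with complex multiplication
is not new. It goes back to Shintani; see Glauberman and Rogawski \cite{GR} and
Murase and Sugano \cite{MS}. Proposition~\ref{rot} is an explicit form of this
action, and we prove it in full. Our contribution is its use in an algorithm,
together with the sampling theorem.

\subsection{Generalizations}

Non-split tori also exist when $p\equiv1\pmod 4$. To treat them we replace
$\Z[i]$ by $\Z[\sqrt{-D}]$, where $D$ is the least quadratic non-residue. This
multiplies the cost by $D^{1/6}$. We carry $D$ along in all the proofs; a reader
interested only in the DFT may put $D=1$.

\subsection{Structure of the paper}

We first recall what is needed about the Weil representation and non-split tori.
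We then introduce coherent states, and study their moments, their behavior under
rational rotations, and the cost of computing with them. Next we prove the
sampling theorem and assemble the algorithm. The application to the DFT comes
last.

\section{The Non-split Oscillator Transform}

Inner products are linear in the first variable, and $ff^*$ denotes the operator
$\ip{\cdot}{f}f$. We write $\ee(x)=e^{2\pi ix}$ and $\psi(x)=\ee(x/p)$, and
$\sigma$ is the Legendre character. All implied constants are absolute. We
assume that $p$ exceeds an absolute constant; for bounded $p$ the matrix
$\Theta$ can be computed and applied directly.

An \textit{operation} is an arithmetic operation on complex numbers or on
indices of $O(\log p)$ bits. In the preprocessing we also count as one operation
a comparison, an integer part, a square root, an exponential, and the drawing of
a uniform random number. A DFT of any length $N$ takes $O(N\log N)$ operations
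\cite{Bl}.

\subsection{The Heisenberg and Weil representations}

Let $V=\Fp^2$ and $\omega((\tau,w),(\tau',w'))=\tau w'-w\tau'$. The Heisenberg
operators are
\[
\pi(\tau,w)[f](x)=\psi(wx+\tfrac12\tau w)f(x+\tau),
\]
where $\frac12$ is taken in $\Fp$. The operators $p^{-1/2}\pi(u)$, $u\in V$,
form an orthonormal basis of $\mathsf{End}(\Hs)$ for the Hilbert--Schmidt
product. In particular they act irreducibly, and
\begin{equation}\label{moyal}
|\ip{f}{f'}|^2=\frac1p\sum_{u\in V}\ip{\pi(u)f}{f}\,\overline{\ip{\pi(u)f'}{f'}}.
\end{equation}

The Weil representation is the unitary representation $\rho$ of $SL_2(\Fp)$ on
$\Hs$ that satisfies $\rho(g)\pi(u)\rho(g)^{-1}=\pi(gu)$. Its trace is
$\sigma(-\det(g-1))$ whenever $g-1$ is invertible \cite[(1.3)]{GH}. For such $g$
the first property determines $\rho(g)$ up to a scalar, and the second fixes the
scalar. One gets $\rho(-1)[f](x)=\sigma(-1)f(-x)$ and, for
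$g=\left(\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\right)$ with $b\ne0$,
\begin{equation}\label{kernel}
\rho(g)[f](x)=\frac{\sigma(-2b)}{\sum_{y\in\Fp}\psi(y^2)}
\sum_{y\in\Fp}\psi\Bigl(\frac{2xy-dx^2-ay^2}{2b}\Bigr)f(y).
\end{equation}
Each of these operators can be applied in $O(p\log p)$ operations.

\subsection{Non-split tori}\label{tori}

Let $D$ be the least positive integer such that $-D$ is not a square modulo $p$.
If $p\equiv3\pmod4$ then $D=1$. Otherwise $D$ is the least non-residue, which is
a prime, and Burgess \cite{Bu} proved that
\begin{equation}\label{burgess}
D\le p^{1/(4\sqrt e)+o(1)}.
\end{equation}
So we may assume $D\le p^{1/6}$. Put
\[
h=(p\sqrt D)^{1/2},\qquad L=(p\sqrt D)^{1/3}.
\]

We identify $(\tau,w)\in\R^2$ with $\tau+w\sqrt{-D}\in\C$, and define $\omega$
on $\R^2$ by the same formula as on $V$. Then $\Z^2$ becomes the ring
$\Os=\Z[\sqrt{-D}]$. With $\Lambda=p\Os$, the plane $V=\Os/\Lambda$ becomes a
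field. Its elements of norm one act on it by multiplication and form a non-split
torus $T\subset SL_2(\Fp)$, cyclic of order $p+1$. Formula (\ref{kernel})
applies to every $t\in T$ other than $\pm1$.

It is enough to treat this torus. Indeed, let $T'$ be a non-split torus, given
by a generator. A multiple $\iota$ of the traceless part of the generator
satisfies $\iota^2=-D$, and $T'$ is the centralizer of $\iota$. The quadratic
form $\omega(u,\iota u)$ is anisotropic, so it takes the value $1$ at some $u$.
A table of square roots and a search through the $p+1$ lines of $V$ give $\iota$
and $u$ in $O(p\log p)$ operations. The matrix $g$ with columns $u,\iota u$ lies
in $SL_2(\Fp)$ and $g^{-1}T'g=T$. Hence the transform of $T'$ is that of $T$
preceded by $\rho(g)^{-1}$, which costs $O(p\log p)$ \cite[Section 3.2]{GH}.

Let $I$ be the set of characters of $T$ other than the one of order two. We use
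two known facts.

\begin{theorem}[{\cite[Theorem 2.2]{GH} and \cite[Section I, Property 1]{GHS2}}]
\label{known}
The space $\Hs$ has an orthonormal basis $\{\phi_\chi\}_{\chi\in I}$ with
$\rho(t)\phi_\chi=\chi(t)\phi_\chi$ for $t\in T$. For every $\chi\in I$ and
every non-zero $u\in V$,
\[
|\ip{\pi(u)\phi_\chi}{\phi_\chi}|\le 2/\sqrt p.
\]
\end{theorem}

The oscillator transform of $T$ is the unitary map $\Theta:\Hs\to\C(I)$,
$\Theta[f](\chi)=\ip{f}{\phi_\chi}$. Each $\phi_\chi$ is determined up to a
phase. The projector on it is
\begin{equation}\label{proj}
\phi_\chi\phi_\chi^*=\frac1{p+1}\sum_{t\in T}\overline\chi(t)\rho(t).
\end{equation}
We list $T$ as the powers of a generator, found by exhaustive search in
$O(p\log^2p)$ operations. Sums against all the characters of $T$ are then DFTs
of length $p+1$.

\subsection{Coherent states}

For $v=(\tau,w)\in\R^2$ define a unitary operator on $L^2(\R)$ by
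\[
W(v)[\varphi](x)=\ee\bigl((wx+\tau w/2)/p\bigr)\varphi(x+\tau),
\]
and let $G(x)=2^{1/4}h^{-1/2}e^{-\pi x^2/h^2}$. Since
$|v|^2/h^2=\tau^2/h^2+h^2w^2/p^2$, direct calculation gives
\begin{equation}\label{weyl}
\begin{aligned}
W(u)W(v)&=\ee\bigl(\omega(u,v)/2p\bigr)W(u+v),\\
\ip{W(u)W(v)G}{W(v)G}&=e^{-\pi|u|^2/2h^2}\,\ee\bigl(\omega(u,v)/p\bigr).
\end{aligned}
\end{equation}
Let $\Gs$ be the space of finite linear combinations of the functions $W(v)G$.
We define the periodization $P:\Gs\to\Hs$ and the \textit{coherent states}
$\xi_v$ by
\[
P[\varphi](x)=\sum_{m\in\Z,\ m\equiv x\ (p)}\varphi(m),\qquad \xi_v=PW(v)G.
\]
For $u=(\tau,w)\in\Os$ put $U(u)=(-1)^{\tau w}W(u)$. Representing
$\frac12\in\Fp$ by $(p+1)/2$, we find
\begin{equation}\label{int}
U(u)U(u')=\psi(\tfrac12\omega(u,u'))U(u+u'),\qquad PU(u)=\pi(u)P.
\end{equation}
Thus $U(\lambda)U(u)=U(u)U(\lambda)=U(u+\lambda)$ and $PU(\lambda)=P$ for
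$\lambda\in\Lambda$. The image of $P$ is non-zero and invariant under $\pi$, so
$P$ is onto. Finally, Poisson summation in $m$, applied to
$\sum_{k,m}\varphi(m+pk)\overline{\varphi'(m)}$, gives the absolutely convergent
expansion
\begin{equation}\label{poisson}
\ip{P\varphi}{P\varphi'}=\sum_{\lambda\in\Lambda}\ip{U(\lambda)\varphi}{\varphi'},
\qquad\varphi,\varphi'\in\Gs.
\end{equation}

\subsubsection{Random coherent states}

\begin{lemma}\label{mom}
We have $\frac12\le\|\xi_v\|^2\le\frac32$ for every $v$. If $v$ is uniformly
distributed in $[0,p)^2$, then
\begin{itemize}
\item[(a)] $\E\,\xi_v\xi_v^*=p^{-1}\Id$;
\item[(b)] $\Pr\bigl(|\ip{\phi_\chi}{\xi_v}|^2\ge\frac1{2p}\bigr)\ge\frac1{40}$
for every $\chi\in I$;
\item[(c)] $\E\,|\ip{\rho(t)\xi_v}{\xi_v}|^2\le 2/p$ for every $t\in T$, $t\ne1$.
\end{itemize}
\end{lemma}

\begin{proof}
For $u\in V$ put $\kappa_u(v)=\ip{\pi(u)\xi_v}{\xi_v}$. By
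(\ref{weyl})--(\ref{poisson}),
\[
\kappa_u(v)=\sum_{u'\in\Os,\ u'\equiv u}\pm\,e^{-\pi|u'|^2/2h^2}\,
\ee\bigl(\omega(u',v)/p\bigr),
\]
where the sign depends only on $u'$ and is $+$ for $u'=0$. The functions
$\ee(\omega(u',v)/p)$, $u'\in\Os$, are orthonormal for the uniform distribution
on $[0,p)^2$. So the $\kappa_u$ are pairwise orthogonal, $\E\kappa_0=1$, and
$\E\kappa_u=0$ for $u\ne0$. The inequality
$\sum_{m\in\Z}e^{-\pi m^2/y^2}\le1+y$ gives, for large $p$,
\[
\sum_{\lambda\in\Lambda}e^{-\pi|\lambda|^2/2h^2}
\le\Bigl(1+\frac{\sqrt2h}p\Bigr)\Bigl(1+\frac{\sqrt2}h\Bigr)\le\frac32,\qquad
\sum_{u\in V}\E|\kappa_u|^2\le(1+h)\Bigl(1+\frac ph\Bigr)\le2p.
\]
The first bound shows that $\kappa_0(v)=\|\xi_v\|^2$ lies in
$[\frac12,\frac32]$.

By (\ref{moyal}),
$|\ip{f}{\xi_v}|^2=p^{-1}\sum_u\ip{\pi(u)f}{f}\overline{\kappa_u(v)}$. The mean
of this is $\|f\|^2/p$, which proves (a). For $f=\phi_\chi$, orthogonality and
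Theorem~\ref{known} give
\[
\E|\ip{\phi_\chi}{\xi_v}|^4\le p^{-2}\Bigl(\E|\kappa_0|^2+\frac4p\cdot2p\Bigr)
\le10p^{-2},
\]
since $\E|\kappa_0|^2\le\frac32\E\kappa_0=\frac32$. The Paley--Zygmund
inequality $\Pr(Y\ge\frac12\E Y)\ge(\E Y)^2/(4\E Y^2)$ now gives (b).

Again by (\ref{moyal}),
$|\ip{\rho(t)\xi_v}{\xi_v}|^2=p^{-1}\sum_u\kappa_{t^{-1}u}(v)
\overline{\kappa_u(v)}$. An element $t\ne1$ of $T$ fixes only $u=0$, so the mean
is $p^{-1}\E|\kappa_0|^2$. This proves (c).
\end{proof}

\subsubsection{The action of rational rotations}

Call $\alpha=a+b\sqrt{-D}\in\Os$ \textit{admissible} if
\[
1\le a\le\sqrt L,\qquad 1\le b\le2\sqrt{L/D},\qquad b\text{ is even},\qquad
\gcd(a,Db)=1.
\]
Its norm $n=a^2+Db^2$ is at most $5L<p$ and is prime to $2ab$. The number
$r=\alpha/\bar\alpha=\alpha^2/n$ has absolute value one, and reduces modulo $p$
to an element $t_\alpha\in T$.

\begin{proposition}\label{rot}
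For each admissible $\alpha$ there is a constant $c_\alpha$ with $|c_\alpha|=1$
such that, for all $v=(\tau,w)\in\R^2$,
\[
\rho(t_\alpha)\xi_v=\frac{c_\alpha}{\sqrt n}\sum_{k=0}^{n-1}\ee(kw/2)\,
\xi_{r(v+pk)}.
\]
\end{proposition}

\begin{proof}
Multiplication by $r$ preserves $\omega$ and $|\cdot|$. By (\ref{weyl}) it
therefore preserves the inner products of the functions $W(v)G$. So there is a
linear isometry $\Rs$ of $\Gs$ onto itself with $\Rs W(v)G=W(rv)G$, and it
satisfies $\Rs W(v)=W(rv)\Rs$. As $\alpha\equiv\bar\alpha$ modulo $2\Os$, the
signs in the definition of $U$ agree, and
\begin{equation}\label{RU}
\Rs\,U(\bar\alpha\mu)=U(\alpha\mu)\,\Rs,\qquad\mu\in\Os.
\end{equation}
An integer lies in $\alpha\Os$, or in $\bar\alpha\Os$, exactly when $n$ divides
it. Both ideals have index $n$. Hence $0,\dots,n-1$ represent both
$\Os/\alpha\Os$ and $\Os/\bar\alpha\Os$. With $k$ in this range, put
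\[
Q=\sum_kP\,\Rs\,U(pk),\qquad Q'=\sum_kP\,\Rs^{-1}U(-pk).
\]

Apply (\ref{poisson}), write $\lambda=pk'+\alpha\mu$ with $\mu\in\Lambda$, and
use (\ref{RU}). This gives
\begin{align*}
\ip{Q\varphi}{P\varphi'}
&=\sum_{k,k'}\sum_{\mu\in\Lambda}
\ip{U(pk')\,\Rs\,U(pk+\bar\alpha\mu)\varphi}{\varphi'}\\
&=\sum_{k'}\sum_{\lambda\in\Lambda}
\ip{U(\lambda)\varphi}{\Rs^{-1}U(-pk')\varphi'}=\ip{P\varphi}{Q'\varphi'}.
\end{align*}
Since $P$ is onto, $Q$ vanishes on the kernel of $P$. So $Q=XP$ for an operator
$X$ on $\Hs$. By (\ref{int}) and (\ref{RU}) we have
$QU(\bar\alpha\mu)=\pi(\alpha\mu)Q$ for $\mu\in\Os$. Since $\bar\alpha$ is
invertible modulo $p$, this says that $X\pi(u)=\pi(t_\alpha u)X$ for all
$u\in V$. By Schur's lemma $X=c\rho(t_\alpha)$ for a scalar $c$. Evaluating $Q$
at $W(v)G$, we obtain
\begin{equation}\label{pre}
c\,\rho(t_\alpha)\xi_v=\sum_kPW(rpk)W(rv)G=\sum_k\ee(kw/2)\,\xi_{r(v+pk)}.
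\end{equation}

It remains to show that $|c|^2=n$. We take the mean value over $v\in\R^2$ of the
squared norm of (\ref{pre}). On the left it is $|c|^2$, since $\|\xi_v\|^2$ is
periodic with mean $1$. By (\ref{weyl}) and (\ref{poisson}), the inner product
of the terms $k$ and $k'$ of the middle sum is an absolutely convergent
combination of the functions
\[
v\mapsto\ee\bigl(\omega(\lambda+rp(k-k'),rv)/p\bigr),\qquad\lambda\in\Lambda.
\]
Its mean is zero unless $r(k-k')\in\Os$. This condition forces
$n\mid 2ab(k-k')$, hence $k=k'$. Each of the $n$ diagonal terms has mean $1$.
\end{proof}

Let $S=\{t_\alpha:\alpha\text{ admissible}\}$ and $\ell=\#S$.

\begin{lemma}\label{count}
The elements $t_\alpha$ are distinct, and $c_0L/\sqrt D\le\ell\le L/\sqrt D$ for
an absolute constant $c_0>0$. In particular $\ell\le p^{1/3}$.
\end{lemma}

\begin{proof}
If $t_\alpha=t_{\alpha'}$ then $ab'\equiv a'b\pmod p$. Both sides lie in
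$[1,2L]$, so they are equal, and coprimality gives $\alpha=\alpha'$. The upper
bound is clear.

For the lower bound write $b=2m$ with $m\le Y=\sqrt{L/D}$, and note that
$Y\ge1$. The number of $a\le\sqrt L$ prime to $2Dm$ is
$\sqrt L\prod(1-1/\nu)+O(\prod 2)$, where both products run over the primes
$\nu\mid2Dm$. At most two of these primes fail to divide $m$. Summing over $m$,
with the standard mean values of Euler's function and of the divisor function,
we get $\ell\ge c_1\sqrt L\,Y-O(Y\log 2Y)$ with $c_1>0$ absolute.
\end{proof}

\subsubsection{Computing with coherent states}

From now on $J\ge\log p$ is an integer which controls the precision. The next
two lemmas adapt standard methods. The first combines Taylor expansion with the
FFT, as in \cite{AD}. The second is the usual reduction of the argument of a
theta function; see for instance \cite{EK}.

\begin{lemma}\label{gabor}
Fix $K$ points $v\in\R^2$. For $f\in\Hs$, the $K$ numbers $\ip{f}{\xi_v}$ can be
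computed by a linear algorithm, each with error $O(p2^{-J}\|f\|)$, in
$O(pJ^2+KJ)$ operations. This includes the computation of the constants.
\end{lemma}

\begin{proof}
Changing $\tau$ by $p$ multiplies $\xi_v$ by $\ee(\pm w/2)$, so we may assume
$0\le\tau<p$. Put $N=\lceil h\rceil$ and write
\[
\tau=\tau_0+hx,\qquad w/p=j/N+y/h,\qquad\tau_0\in N\Z,\quad j\in\Z,\quad
|x|,|y|\le1.
\]
Let $z=x+iy$, and regard $f$ as a periodic function on $\Z$. Up to an explicit
factor of absolute value $e^{-\pi x^2}$, the number $\ip{f}{\xi_v}$ equals
\[
\sum_{m\in\Z}f(m-\tau_0)\,\ee(-jm/N)\,G(m)\,e^{-2\pi zm/h}.
\]
We drop the terms with $|m|>hJ$. In the others we replace $e^{-2\pi zm/h}$ by
its Taylor polynomial of degree $J-1$. As $|z|\le2$, in either case the $m$-th
term changes by at most $2^{-J}\|f\|G(m)e^{8\pi|m|/h}$. The total error is
therefore $O(2^{-J}h^{1/2}\|f\|)$.

What remains is a polynomial in $z$, whose $k$-th coefficient is
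\[
\sum_{|m|\le hJ}f(m-\tau_0)\,G(m)\frac{(-2\pi m/h)^k}{k!}\,\ee(-jm/N).
\]
For fixed $\tau_0$ and $k$ we obtain this for all $j$ by collecting the terms
modulo $N$ and applying one DFT of length $N$, at cost $O(hJ)$. There are
$O(p/h)$ values of $\tau_0$ and $J$ values of $k$. Evaluating the polynomials
costs $O(J)$ for each point.
\end{proof}

\begin{lemma}\label{theta}
For $t\in T$, $x\in\Fp$ and $v\in[0,p)^2$, the number
$\ip{\rho(t)\delta_x}{\xi_v}$ can be computed with error $O(2^{-J})$ in $O(J)$
operations.
\end{lemma}

\begin{proof}
For $t=\pm1$ we need one value of $\xi_v$, and the $O(J)$ terms of its defining
series with $|m+\tau|\le hJ$ suffice. For other $t$, formula (\ref{kernel})
expresses the number as an explicit constant of absolute value
$2^{1/4}p^{-1/2}$ times
\[
Z(z;a,b)=(\operatorname{Im}z)^{1/4}\sum_{m\in\Z}\ee\bigl(z(m+a)^2/2+bm\bigr),
\]
with explicit $a,b\in\R$ and $\operatorname{Im}z=h^{-2}$. For $k\in\Z$ we have
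\begin{align*}
Z(z+k;a,b)&=\ee(ka^2/2)\,Z(z;a,b+ka+k/2),\\
Z(z;a,b)&=\ee(-ab)\,(i|z|/z)^{1/2}\,Z(-1/z;b,-a).
\end{align*}
The second identity is Poisson summation, with the principal square root. All
the factors have absolute value one.

The first rule achieves $|\operatorname{Re}z|\le\frac12$. If then
$\operatorname{Im}z\le\frac12$, we have $|z|^2\le\frac12$, and the second rule
at least doubles $\operatorname{Im}z$. After $O(\log p)$ steps
$\operatorname{Im}z>\frac12$, and the terms with $|m+a|\le J$ give the required
accuracy.
\end{proof}

\subsection{The sampling operator}

We shall use the following consequences of the matrix Chernoff inequality.

\begin{theorem}[{\cite[Theorem 1.1]{Tr}}]\label{chern}
Let $Y$ be a sum of independent random positive semidefinite operators on $\Hs$,
each of norm at most $R$. If $\|\E Y\|\le1$ and $y\ge1$, then
$\Pr(\|Y\|\ge y)\le p(e/y)^{y/R}$. If $\E Y=\mu\Id$, then
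$\frac\mu2\Id\le Y\le\frac{3\mu}2\Id$ with probability at least
$1-2pe^{-\mu/(12R)}$.
\end{theorem}

Put
\[
M=\lceil L\log p\rceil,\qquad
q=\Bigl\lceil\frac{2\cdot10^5\,p\log^2p}{\ell M}\Bigr\rceil.
\]
Lemma~\ref{count} and the identity $L^3=p\sqrt D$ give
\begin{equation}\label{sizes}
q=O(L\log p),\qquad L\ell M=O(p\log p),\qquad \ell M\le p,\qquad q\ell=O(p).
\end{equation}

We want to discard those coherent states whose translates under $S$ are far
from orthogonal. Define
\[
\Gamma(v)=\sum_{s,s'\in S,\ s\ne s'}|\ip{\rho(s)\xi_v}{\rho(s')\xi_v}|^2,
\]
and fix any measurable set $\Omega\subset[0,p)^2$ with
$\{\Gamma\le1\}\subset\Omega\subset\{\Gamma\le2\}$. Draw
$v_1,\dots,v_M\in[0,p)^2$ and $t_1,\dots,t_q\in T$ independently and uniformly.
Put $\eta_j=\xi_{v_j}$ if $v_j\in\Omega$, and $\eta_j=0$ otherwise. The
\textit{sampling operator} $A:\Hs\to\C^{q\ell M}$ is
\[
A[f](k,s,j)=(q\ell)^{-1/2}\ip{f}{\rho(t_ks)\eta_j},\qquad
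1\le k\le q,\quad s\in S,\quad 1\le j\le M.
\]
Finally let $d_\chi=\sum_j|\ip{\phi_\chi}{\eta_j}|^2$ and
$\Delta=\sum_\chi d_\chi\,\phi_\chi\phi_\chi^*$.

\begin{theorem}\label{samp}
With probability at least $1-4p^{-2}$, we have $d_\chi\ge M/(320p)$ for all
$\chi\in I$, and
\[
\tfrac12\Delta\le A^*A\le\tfrac32\Delta.
\]
\end{theorem}

\begin{proof}
\textit{The weights.} By Lemma~\ref{mom}(c) and Markov's inequality,
$\Pr(v_j\notin\Omega)\le2\ell^2/p\le\frac1{80}$. By Lemma~\ref{mom}(b), for
fixed $\chi$ each $j$ therefore satisfies
$|\ip{\phi_\chi}{\eta_j}|^2\ge\frac1{2p}$ with probability at least
$\frac1{80}$, independently. By the scalar Chernoff bound, at least $M/160$
indices do so, except with probability $e^{-M/640}\le p^{-3}$. Hence the bound
on $d_\chi$ holds for all $\chi$, except with probability $p^{-2}$.

\textit{The translates under $S$.} Put
\[
X_j=\sum_{s\in S}\rho(s)\,\eta_j\eta_j^*\,\rho(s)^{-1},\qquad X=\sum_jX_j.
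\]
The norm of $X_j$ is the norm of the Gram matrix of the vectors
$\rho(s)\eta_j$. Its diagonal entries are at most $\frac32$, and its
off-diagonal part has Hilbert--Schmidt norm at most $\sqrt2$. So
$\|X_j\|\le3$. Lemma~\ref{mom}(a) gives $\E X\le(\ell M/p)\Id\le\Id$. By
Theorem~\ref{chern}, $\|X\|\le9\log p$ except with probability $p^{-2}$.

\textit{The translates under the $t_k$.} Fix points $v_j$ for which both
conclusions hold, and put
\[
Y_k=\ell^{-1}\Delta^{-1/2}\rho(t_k)X\rho(t_k)^{-1}\Delta^{-1/2}.
\]
Each character of $T$ occurs at most once in $\Hs$. So the average of
$\rho(t)X\rho(t)^{-1}$ over $T$ is the diagonal part of $X$ in the basis
$\{\phi_\chi\}$, which is $\ell\Delta$. Thus $\E Y_k=\Id$. Moreover
\[
\|Y_k\|\le R:=\frac{2880\,p\log p}{\ell M},\qquad q\ge36R\log p.
\]
By Theorem~\ref{chern}, the operator
$q^{-1}\sum_kY_k=\Delta^{-1/2}A^*A\Delta^{-1/2}$ lies between $\frac12\Id$ and
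$\frac32\Id$, except with probability $2p^{-2}$.
\end{proof}

\subsection{The fast oscillator transform}

\begin{theorem}\label{main}
Let $p$ be an odd prime, let $D$ be the least positive integer such that $-D$ is
not a square modulo $p$, and let $0<\varepsilon<1$. Given a non-split torus in
$SL_2(\Fp)$, a randomized preprocessing of
\begin{equation}\label{cost}
O\bigl(p^{4/3}D^{1/6}\log^3(p/\varepsilon)\bigr)
\end{equation}
operations does the following with probability at least $1-1/p$. It fixes the
phases of the character vectors, and produces a linear map $\widetilde\Theta$
with
\[
\|\widetilde\Theta-\Theta\|\le\varepsilon,\qquad
\|\widetilde\Theta^*-\Theta^{-1}\|\le\varepsilon.
\]
Each of $\widetilde\Theta$ and $\widetilde\Theta^*$ is applied by a fixed
sequence of additions and multiplications by constants, of length (\ref{cost}).
\end{theorem}

\begin{proof}
By Section~\ref{tori} we may assume that the torus is $T$. Take
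$J=\lceil C_0\log(p/\varepsilon)\rceil$, with $C_0$ a large absolute constant.
Then (\ref{cost}) reads $O(pLJ^3)$. We call an error \textit{negligible} if it
is at most $p^{O(1)}2^{-J}$, with an exponent independent of $C_0$. Steps 1--4
are the preprocessing.

\medskip\noindent\textit{Step 1: the phases.}
By Parseval's identity and Theorem~\ref{known},
\[
\sum_x|\phi_\chi(x)|^4=\frac1p\sum_w|\ip{\pi(0,w)\phi_\chi}{\phi_\chi}|^2
\le\frac5p.
\]
By the Paley--Zygmund inequality, $|\phi_\chi(x)|^2\ge\frac1{2p}$ for at least
$\frac1{20}$ of all $x\in\Fp$. Draw $\lceil60\log p\rceil$ random points $x$.
For each of them, (\ref{kernel}), (\ref{proj}) and one DFT give
$|\phi_\chi(x)|^2$ for all $\chi$. Except with probability $p^{-2}$, every
$\chi$ satisfies the inequality at some drawn point. Let $x_\chi$ be the first
such point, and fix the phase by $\phi_\chi(x_\chi)>0$.

\medskip\noindent\textit{Step 2: the spectra of the test vectors.}
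Draw the points $v_j$ and the elements $t_k$. By (\ref{proj}),
\[
\ip{\phi_\chi}{\xi_{v_j}}=\frac{1}{(p+1)\,\phi_\chi(x_\chi)}
\sum_{t\in T}\overline\chi(t)\,\ip{\rho(t)\delta_{x_\chi}}{\xi_{v_j}}.
\]
For each $j$ and each point drawn in Step 1, we use Lemma~\ref{theta} for all
$t$ and then one DFT. This gives all the numbers $\ip{\phi_\chi}{\xi_{v_j}}$
with negligible error, at cost $O(MpJ\log p)=O(pLJ^3)$.

\medskip\noindent\textit{Step 3: discarding.}
We have $\ip{\rho(t)\xi_v}{\xi_v}=\sum_\chi\chi(t)|\ip{\phi_\chi}{\xi_v}|^2$. So
one more DFT and $O(\ell^2)$ operations give $\Gamma(v_j)$ with error less than
$\frac12$. We keep $v_j$ if the computed value is at most $\frac32$. Once Step 1
is fixed, this rule defines a set $\Omega$ of the kind allowed in
Theorem~\ref{samp}. From now on we assume the conclusion of that theorem. The
total probability of failure is at most $5p^{-2}\le1/p$.

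\medskip\noindent\textit{Step 4: the constants $c_\alpha$.}
Proposition~\ref{rot} at $v=0$ gives
\[
c_\alpha=\frac{1}{\sqrt n\,\|\xi_0\|^2}\sum_{k=0}^{n-1}
\ip{\rho(t_\alpha)\xi_0}{\xi_{rpk}}.
\]
We compute $\xi_0$ by Lemma~\ref{theta}, and the inner products by
(\ref{kernel}) and Lemma~\ref{gabor}. This gives all the $c_\alpha$ with
negligible error, at cost $O(\ell pJ^2)$.

\medskip\noindent\textit{Step 5: from the vector to the samples.}
Given $f$, compute $f_k=\rho(t_k)^{-1}f$ for each $k$. If $v_j=(\tau_j,w_j)$ was
kept, Proposition~\ref{rot} gives
\[
A[f](k,t_\alpha,j)=\frac{\overline{c_\alpha}}{\sqrt{q\ell n}}
\sum_{m=0}^{n-1}\ee(-mw_j/2)\,\ip{f_k}{\xi_{r(v_j+pm)}}.
\]
As $\alpha$, $j$ and $m$ vary, at most $5L\ell M=O(p\log p)$ coherent states
occur. By Lemma~\ref{gabor} each $k$ costs $O(pJ^2)$. We obtain a linear map
$\widetilde A$, at negligible distance from $A$, which is applied in
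$O(qpJ^2)=O(pLJ^3)$ operations.

\medskip\noindent\textit{Step 6: from the samples to the coefficients.}
Let $d$ be the diagonal operator on $\C(I)$ with entries $d_\chi$, and put
$B=A\Theta^{-1}d^{-1/2}$. By (\ref{basic}),
\begin{equation}\label{B}
B[y](k,s,j)=(q\ell)^{-1/2}\sum_{\chi\in I}\overline\chi(t_ks)\,
\ip{\phi_\chi}{\eta_j}\,d_\chi^{-1/2}\,y(\chi).
\end{equation}
Theorem~\ref{samp} says that $\|\Id-B^*B\|\le\frac12$. Since
$A=Bd^{1/2}\Theta$, we have
\begin{equation}\label{exact}
\Theta=d^{-1/2}(B^*B)^{-1}B^*A.
\end{equation}
Define $\widetilde d$ and $\widetilde B$ in the same way as $d$ and (\ref{B}),
using the numbers computed in Step 2. As $M/(320p)\le d_\chi\le2M$, the maps
$\widetilde d^{-1/2}$ and $\widetilde B$ are at negligible distance from
$d^{-1/2}$ and $B$. In particular
$\|\Id-\widetilde B^*\widetilde B\|\le\frac23$. Each of $\widetilde B$ and
$\widetilde B^*$ needs one DFT of length $p+1$ for each $j$, so by
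(\ref{sizes}) it costs $O(Mp\log p)$.

Starting from $y_0=0$, we run the Richardson iteration
\begin{equation}\label{iter}
y_{i+1}=y_i+\widetilde B^*\bigl(\widetilde Af-\widetilde By_i\bigr),\qquad
\widetilde\Theta f=\widetilde d^{-1/2}y_J.
\end{equation}
The vector $\widetilde Af$ is computed only once, so the iteration costs
$O(JMp\log p)=O(pLJ^3)$.

It remains to bound the error. We have
\[
\widetilde\Theta=\widetilde d^{-1/2}\Bigl(\sum_{i<J}
(\Id-\widetilde B^*\widetilde B)^i\Bigr)\widetilde B^*\widetilde A.
\]
The sum differs from $(\widetilde B^*\widetilde B)^{-1}$ by at most
$3(2/3)^J$. This inverse and $(B^*B)^{-1}$ have norm at most $3$, so their
difference is negligible. All the factors in (\ref{exact}) have norm
$p^{O(1)}$. Hence $\|\widetilde\Theta-\Theta\|\le p^{O(1)}(2/3)^J$, which is at
most $\varepsilon$ when $C_0$ is large.

Since $\Theta$ is unitary, the same bound holds for
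$\widetilde\Theta^*-\Theta^{-1}$. A program for $\widetilde\Theta^*$ is obtained
by reversing the program for $\widetilde\Theta$ and conjugating its constants.
This changes the length by at most a constant factor \cite[Chapter 13]{BCS}.
\end{proof}

\begin{remark}[Size of $D$]
We have $\frac43+\frac1{24\sqrt e}<1.36$. By (\ref{burgess}), the bound
(\ref{cost}) is therefore $O(p^{1.36}\log^3(p/\varepsilon))$ for all odd primes.
Under the generalized Riemann hypothesis $D=O(\log^2p)$ \cite{An}, and the
exponent is $4/3$ for all odd primes.
\end{remark}

\begin{remark}[Prescribed phases]
In \cite{GHS1} the phases are specified by a test vector
$\phi=\sum_\chi u_\chi\phi_\chi$ with $|u_\chi|=1$. The corresponding transform
is $f\mapsto(\overline{u_\chi}\,\Theta[f](\chi))_\chi$, and
$u_\chi=\Theta[\phi](\chi)$. So if $\phi$ is given, one extra application of
$\widetilde\Theta$, built with $\varepsilon/(3p)$ in place of $\varepsilon$,
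adapts the theorem to these phases.
\end{remark}

\begin{remark}[Finite precision]
Add long sums along binary trees. Then $\widetilde A$, $\widetilde B$ and
$\widetilde B^*$ are evaluated by programs of depth $O(J)$. Their constants are
$O(1)$, except in a bounded number of layers where they are $p^{O(1)}$. For
$\|f\|\le1$, these programs therefore produce numbers of size $2^{O(J)}$ and
magnify rounding errors by at most $2^{O(J)}$. The iteration (\ref{iter}) is a
contraction. Hence, once the constants are stored, fixed point numbers of
$O(\log(p/\varepsilon))$ bits suffice.
\end{remark}

\subsection{Application to the discrete Fourier transform}

The DFT is a scalar multiple of $\rho(\mathrm w)$, where
$\mathrm w=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, and the
canonical basis consists of the character vectors of the centralizer
$T_{\mathrm w}$ of $\mathrm w$ \cite{GHS1}. Suppose that $p\equiv3\pmod4$. Then
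$D=1$, and $\mathrm w$ is multiplication by $-i$ on $V=\Z[i]/p\Z[i]$. So
$T_{\mathrm w}=T$, and Theorem~\ref{main} gives the following.

\begin{corollary}\label{dft}
Let $p\equiv3\pmod4$ be a prime and $0<\varepsilon<1$. The expansion of a vector
in the canonical eigenbasis of the DFT, and the recovery of a vector from its
expansion, can be computed with relative $\ell^2$-error $\varepsilon$ in
$O(p^{4/3}\log^3(p/\varepsilon))$ operations. This holds for all vectors after
one randomized preprocessing of the same cost, which succeeds with probability
at least $1-1/p$.
\end{corollary}

The exponent $4/3$ comes from balancing three costs, $qp$, $Lp$ and $Mp$, under
the constraint $qLM\ge p$, all up to logarithms. A different choice of the
parameters will not lower it.

\begin{problem}
Can the oscillator transform of a non-split torus be computed, exactly or
approximately, in $p^{1+o(1)}$ operations?
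\end{problem}

\begin{thebibliography}{99}

\bibitem{ACMT} A. Aldroubi, C. Cabrelli, U. Molter and S. Tang, Dynamical
sampling. arXiv:1409.8333.

\bibitem{AD} C. Anderson and M. D. Dahleh, Rapid computation of the discrete
Fourier transform. \textit{SIAM J. Sci. Comput.} 17 (1996), 913--919.

\bibitem{An} N. C. Ankeny, The least quadratic non residue. \textit{Ann. of
Math.} 55 (1952), 65--72.

\bibitem{Bl} L. I. Bluestein, A linear filtering approach to the computation of
discrete Fourier transform. \textit{IEEE Trans. Audio Electroacoust.} 18 (1970),
451--455.

\bibitem{Bu} D. A. Burgess, The distribution of quadratic residues and
non-residues. \textit{Mathematika} 4 (1957), 106--112.

\bibitem{BCS} P. B\"urgisser, M. Clausen and M. A. Shokrollahi,
\textit{Algebraic Complexity Theory}. Springer, 1997.

\bibitem{Ch} Q. Cheng, Quasi-linear Fourier transforms for solvable groups and
for $SL_2(\mathbb F_q)$. arXiv:2612.42441.

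\bibitem{EK} N. D. Elkies and J. Kieffer, Fast evaluation of Riemann theta
functions in any dimension. arXiv:2505.22382.

\bibitem{FG} R. Feng, Z. Gu, Z. Wang, H. Wu and K. Zhou, On the construction of
finite oscillator dictionary. arXiv:1010.2831.

\bibitem{GR} G. Glauberman and J. Rogawski, On theta functions with complex
multiplication. \textit{J. Reine Angew. Math.} 395 (1989), 68--101.

\bibitem{GH} S. Gurevich and R. Hadani, On the diagonalization of the discrete
Fourier transform. \textit{Appl. Comput. Harmon. Anal.} 27 (2009), 87--99.
Numbering as in arXiv:0808.3281.

\bibitem{GHS1} S. Gurevich, R. Hadani and N. Sochen, The discrete Fourier
transform: A canonical basis of eigenfunctions. arXiv:0808.3214.

\bibitem{GHS2} S. Gurevich, R. Hadani and N. Sochen, The finite harmonic
oscillator and its applications to sequences, communication, and radar.
\textit{IEEE Trans. Inform. Theory} 54 (2008), 4239--4253.

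\bibitem{HNT} L. Huang, D. Needell and S. Tang, Robust recovery of bandlimited
graph signals via randomized dynamical sampling. arXiv:2109.14079.

\bibitem{MS} A. Murase and T. Sugano, Local theory of primitive theta functions.
\textit{Compositio Math.} 123 (2000), 273--302.

\bibitem{Tr} J. A. Tropp, User-friendly tail bounds for sums of random matrices.
\textit{Found. Comput. Math.} 12 (2012), 389--434.

\bibitem{WG} Z. Wang and G. Gong, A note on the diagonalization of the discrete
Fourier transform. arXiv:0902.1267.

\end{thebibliography}

\end{document}
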